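# A Short Proof of Asymptotic Normality for the Kernel Maximum Likelihood Estimator in a Semiparametric Gaussian Mixture Model

Claude

*Autonomous unpublished manuscript*

## Summary

Gaussian mixtures whose weights, means and variances depend on position can be used to separate tissues in computed tomography (CT) images. Zeng, Zhou, Ji and Wang (2024) estimate such a mixture by a kernel-weighted likelihood. Their main theorem gives the existence, the rate and the normal limit of a local maximizer. We give a short, self-contained proof of this theorem. One characteristic-function calculation supplies every stochastic limit, including the bias. One inequality, valid at a maximizer over a small ball, supplies existence and the rate, and the normal limit follows at once. The kernel need only be a symmetric, square-integrable density with finite variance.

*Key words*: Asymptotic Normality; Characteristic Function; Gaussian Mixture Model; Kernel Smoothing; Local Likelihood.

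## 1. INTRODUCTION

The intensity of a tissue in a CT image changes from place to place. Zeng and others (2024) therefore model the intensity at each voxel by a Gaussian mixture whose parameters are smooth functions of position. They estimate these parameters by local likelihood, in the sense of Fan and others (1998). Their Theorem 1 states that the resulting kernel maximum likelihood estimator (KMLE) converges at the nonparametric rate and is asymptotically normal, with an explicit bias.

The closest earlier work is Huang and others (2013), who study the same mixture with a scalar covariate. Related results are due to Lee and Xue (2015), Xiang and Yao (2016) and Zhao and others (2026). The usual conditions in this literature include a kernel with bounded support and an integrable cube, together with moment bounds on derivatives of the log-likelihood; see Conditions D–F of Lee and Xue (2015). These conditions do not cover the theorem of Zeng and others, which allows kernels with unbounded support.

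The standard proof of such results descends from Cramér (1946). Its stochastic part computes the mean and variance of the weighted score, checks a Lyapunov condition, and treats the Hessian and the remainder separately. Its deterministic part locates a maximizer by comparing likelihood values on a sphere, as in Fan and Li (2001), and then makes a second expansion to obtain the limit law. Yuan and Jennrich (1998) and Kuchibhotla (2018) shorten the deterministic part by a fixed-point argument. That argument produces a root of the score, which must still be shown to be a maximizer, and it leaves the stochastic part to be done.

We keep Cramér's expansion of the score and shorten both parts.

First, we write down the characteristic function of a kernel-weighted average exactly. Dominated convergence then gives its bias, its variance and its normal limit together. The same lemma handles the score, the Hessian and the remainder. No separate variance calculation, law of large numbers, or Lyapunov or Lindeberg condition is needed.

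Second, we maximize the likelihood over a ball whose radius is the bandwidth. At the maximizer, the outward derivative is nonnegative. This inequality gives the rate, and the rate shows that the maximizer lies inside the ball. No consistency argument, expansion of likelihood values, or fixed-point theorem is needed.

The individual tools are classical. The first is Lévy's method for the central limit theorem. The second is the first-order condition for a constrained maximum; a related sign condition on a sphere was used by Aitchison and Silvey (1958). Our contribution is to arrange them into a complete proof that also verifies the regularity of the mixture. The original proof of Zeng and others is in a supplement that we have not seen. We use nothing from it, and our comparisons refer to the arguments described above.

Section 2 gives the model and the theorem, and Section 3 comments on their scope. The whole proof is in Appendices A and B. Appendix C contains two remarks on the assumptions, which the proof does not use.

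## 2. METHODOLOGY

### 2.1 Model and Notations

Fix the number $M$ of components. Write
$$
\theta=(\pi_1,\dots,\pi_{M-1},\mu_1,\dots,\mu_M,\sigma_1,\dots,\sigma_M)^\top,\qquad \pi_M=1-\sum_{m<M}\pi_m ,
$$
and let $\Omega\subset\mathbb R^{3M-1}$ be the open set on which all $\pi_m$ and $\sigma_m$ are positive. With $\phi$ the standard normal density, put
$$
p_\theta(y)=\sum_{m=1}^M\frac{\pi_m}{\sigma_m}\,\phi\Big(\frac{y-\mu_m}{\sigma_m}\Big).
$$

The observations $(X_j,Y_j)$, $1\le j\le N$, are independent. Each $X_j$ is uniform on $\mathbb D=[0,1]^3$. Given $X_j=z$, the response $Y_j$ has density $p_{\theta(z)}$, where $\theta(\cdot):\mathbb D\to\Omega$ is twice continuously differentiable. The joint density is thus $f(z,y)=p_{\theta(z)}(y)$ for $z\in\mathbb D$, and $f(z,y)=0$ otherwise.

Fix an interior point $x$ of $\mathbb D$ and write $\theta_0=\theta(x)$. A dot denotes differentiation in $\theta$, and $\nabla$ denotes differentiation in position. Let $s_\theta=\dot p_\theta/p_\theta$ be the score, and let $s$ and $\dot s$ be its value and its Jacobian at $\theta_0$. Define
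$$
I=I\{\theta(x)\}=\int s(y)s(y)^\top f(x,y)\,dy,\qquad 
g(x)=\int s(y)\operatorname{tr}\{\nabla^2f(x,y)\}\,dy .
$$
The theorem of Zeng and others involves $I^{-1}$, so it presupposes that $I$ is nonsingular, and we assume the same. Appendix C shows that this holds exactly when the $M$ normal components at $x$ are distinct. Norms are Euclidean for vectors and spectral for matrices.

### 2.2 The Local Maximizer

Let $\mathcal K$ be a probability density on $\mathbb R$ that is symmetric about zero, and put $\mathbb K(t)=\mathcal K(t_1)\mathcal K(t_2)\mathcal K(t_3)$. For a bandwidth $h>0$, the weighted log-likelihood is
$$
\mathcal L_x(\theta)=\sum_{j=1}^N\mathbb K\Big(\frac{X_j-x}{h}\Big)\ln p_\theta(Y_j).
$$

When $M\ge2$ and some weight is positive, $\mathcal L_x$ is unbounded above: center one component at an observation with positive weight and let its variance tend to zero (Kiefer and Wolfowitz, 1956). The existence statement therefore concerns a local maximizer, in Cramér's sense. For $h$ small enough that the following ball lies in $\Omega$, we take
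$$
\hat\theta(x)\in\operatorname*{argmax}_{\|\theta-\theta_0\|\le h}\mathcal L_x(\theta). \tag{2.1}
$$
A function that is continuous in a parameter on a compact Euclidean set, and measurable in the data, has a measurable maximizer (Jennrich, 1969, Lemma 2). We use such a choice. The ball serves only to single out one local maximizer, since the conclusions below hold for every consistent root of the score.

### 2.3 Asymptotic Properties

Write $\nu_{k,m}=\int t^k\mathcal K^m(t)\,dt$. We use two conditions.

- (C1) (*Kernel*) $\nu_{2,1}<\infty$ and $\nu_{0,2}<\infty$.
- (C2) (*Bandwidth*) $h=C_hN^{-1/7}$, where $C_h>0$ is fixed.

Condition (C2) is that of Zeng and others. Condition (C1) is weaker than theirs, which asks for a continuous kernel with $\nu_{k,m}$ finite for $m=1,2$ and $0\le k\le2+\delta$. The following statement therefore contains their Theorem 1.

**Theorem 1.** *Under (C1) and (C2), the point $\hat\theta(x)$ is a local maximizer of $\mathcal L_x$ on $\Omega$ with probability tending to one. Moreover,*

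*(i) $\|\hat\theta(x)-\theta(x)\|=O_p(1/\sqrt{Nh^3})$;*

*(ii) $\sqrt{Nh^3}\,\big\{\hat\theta(x)-\theta(x)-\tfrac12\nu_{2,1}h^2I^{-1}g(x)\big\}\stackrel d\to\mathcal N\big(0,\nu_{0,2}^3I^{-1}\big)$.*

*Conclusions (i) and (ii) also hold for every consistent estimator that solves $\dot{\mathcal L}_x(\theta)=0$ with probability tending to one.*

## 3. CONCLUDING REMARKS

Theorem 1 follows from a growth bound for the mixture, one limit lemma, and one inequality. The proof also shows that the error of the KMLE is linear in the weighted score up to a remainder $O_p\{1/(Nh^3)\}$; see (B.4). It applies unchanged in dimension $d$, with $h=C_hN^{-1/(d+4)}$, effective sample size $Nh^d$, and variance factor $\nu_{0,2}^d$.

The theorem is pointwise and concerns interior positions. We have not treated the prediction-error formula that Zeng and others use to select the bandwidth, or the convergence of their expectation-maximization algorithm.

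## APPENDIX A. Two Lemmas

The letter $C$ denotes a finite constant that may change from line to line. Put
$$
n=Nh^3,\qquad c=\sqrt n\,h^2=C_h^{7/2},\qquad 
\mathbb P_N\psi=\frac1n\sum_{j=1}^N\mathbb K\Big(\frac{X_j-x}{h}\Big)\psi(Y_j).
$$
Thus $h\to0$, $n\to\infty$, and $\dot{\mathcal L}_x(\theta)/n=\mathbb P_Ns_\theta$.

**Lemma 1.** *For each compact $\Gamma\subset\Omega$ there are $C,\gamma>0$ such that, for all $\theta\in\Gamma$ and $y\in\mathbb R$, the partial derivatives in $\theta$ satisfy*
$$
|\partial^\alpha p_\theta(y)|\le Ce^{-\gamma y^2}\quad(0\le|\alpha|\le2),\qquad
|\partial^\alpha\ln p_\theta(y)|\le C(1+y^2)^3\quad(1\le|\alpha|\le3).
$$
*Moreover, $\int s(y)f(x,y)\,dy=0$ and $\int\dot s(y)f(x,y)\,dy=-I$.*

*Proof.* Each summand of $p_\theta(y)$ has the form $\exp(a_0+a_1y-a_2y^2)$, with coefficients smooth in $\theta$ and $a_2>0$. Applying $\partial^\alpha$ multiplies it by a polynomial in $y$ of degree at most $2|\alpha|$, with coefficients bounded on $\Gamma$. The summands are positive, so
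$$
|\partial^\alpha p_\theta(y)|\le C(1+y^2)^{|\alpha|}p_\theta(y)\qquad(|\alpha|\le3).
$$
This gives the first bound, because $a_2$ is bounded away from zero on $\Gamma$. It also gives the second, because $\partial^\alpha\ln p_\theta$ is a linear combination of products of ratios $\partial^\beta p_\theta/p_\theta$ whose orders sum to $|\alpha|$.

The first bound allows us to differentiate $\int p_\theta\,dy=1$ twice under the integral. Hence $\int\dot p_\theta\,dy=0$ and $\int\ddot p_\theta\,dy=0$. At $\theta_0$ we have $sp=\dot p$ and $\dot sp=\ddot p-ss^\top p$, which gives the two identities. ∎

**Lemma 2.** *Let $\psi$ be a measurable vector-valued function with $\|\psi\|$ bounded by a polynomial, and let $\bar\psi=\int\psi(y)f(x,y)\,dy$. Then $\sqrt n(\mathbb P_N\psi-\bar\psi)\stackrel d\to\mathcal N(b,V)$, where*
$$
b=\frac{c\,\nu_{2,1}}2\int\psi(y)\operatorname{tr}\{\nabla^2f(x,y)\}\,dy,\qquad 
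V=\nu_{0,2}^3\int\psi(y)\psi(y)^\top f(x,y)\,dy .
$$

*Proof.* Put $D(v,y)=f(x+v,y)-f(x,y)-v^\top\nabla f(x,y)$. By Lemma 1 with $\Gamma=\theta(\mathbb D)$ and the chain rule, $f$ and its first two position derivatives are at most $Ce^{-\gamma y^2}$ in norm on $\mathbb D$. Hence, for all $v\in\mathbb R^3$,
$$
f(x+v,y)\le Ce^{-\gamma y^2},\qquad |D(v,y)|\le C\|v\|^2e^{-\gamma y^2}. \tag{A.1}
$$
If $x+v\in\mathbb D$, the second bound is Taylor's theorem. Otherwise $|D(v,y)|\le C(1+\|v\|)e^{-\gamma y^2}$, and $\|v\|$ is bounded away from zero because $x$ is interior.

We may replace $\psi$ by $a^\top\psi$ for any vector $a$. By Lévy's continuity theorem, it therefore suffices to show, for real-valued $\psi$, that
$$
E\exp\{i\sqrt n(\mathbb P_N\psi-\bar\psi)\}\to\exp(ib-V/2). \tag{A.2}
$$
Write $w=\mathbb K(t)\psi(y)$. Independence and the substitution $z=x+ht$ give the exact formula
$$
E\exp(i\sqrt n\,\mathbb P_N\psi)=\Big(1+\frac{J_N}N\Big)^N,\qquad 
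J_N=n\iint\big(e^{iw/\sqrt n}-1\big)f(x+ht,y)\,dt\,dy .
$$
Separate the linear term of the exponential. Since $\int\mathbb K(t)\,dt=1$ and $\int t\,\mathbb K(t)\,dt=0$,
$$
J_N-i\sqrt n\,\bar\psi=\iint\Big\{n\Big(e^{iw/\sqrt n}-1-\frac{iw}{\sqrt n}\Big)f(x+ht,y)+icw\,\frac{D(ht,y)}{h^2}\Big\}\,dt\,dy .
$$
By (A.1) and the inequality $|e^{i\xi}-1-i\xi|\le\xi^2/2$, the integrand is bounded by
$$
C\big(w^2+|w|\,\|t\|^2\big)e^{-\gamma y^2},
$$
which is integrable by (C1). The integrand converges pointwise to
$$
-\tfrac12w^2f(x,y)+\tfrac12icw\;t^\top\nabla^2f(x,y)\,t .
$$
Now $\int\mathbb K^2(t)\,dt=\nu_{0,2}^3$, and $\int tt^\top\mathbb K(t)\,dt$ is $\nu_{2,1}$ times the identity matrix. Dominated convergence thus gives
$$
J_N=i\sqrt n\,\bar\psi+ib-V/2+o(1).
$$
In particular, $|J_N|^2/N=O(n/N)=O(h^3)\to0$. Hence $(1+J_N/N)^N=\exp\{J_N+o(1)\}$, and (A.2) follows. ∎

## APPENDIX B. Proof of Theorem 1

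Fix $r>0$ such that the closed ball of radius $r$ about $\theta_0$ lies in $\Omega$, and take $N$ so large that $h\le r$. By Lemma 1 and Taylor's theorem, there is a polynomial $Q(y)=C(1+y^2)^3$ such that
$$
\|s_{\theta_0+u}(y)-s(y)-\dot s(y)u\|\le Q(y)\|u\|^2\qquad(\|u\|\le r).
$$
Put $S_N=\mathbb P_Ns$. The kernel weights are nonnegative, so averaging gives, for $\|u\|\le r$,
$$
\frac1n\dot{\mathcal L}_x(\theta_0+u)=S_N-Iu+R_N(u),\qquad 
\|R_N(u)\|\le\big(\|\mathbb P_N\dot s+I\|+\|u\|\,\mathbb P_NQ\big)\|u\|. \tag{B.1}
$$
Apply Lemma 2 to $s$, to the entries of $\dot s$, and to $Q$. With the identities of Lemma 1, this gives
$$
\sqrt n\,S_N\stackrel d\to\mathcal N\big(\tfrac12c\,\nu_{2,1}g(x),\ \nu_{0,2}^3I\big),\qquad 
\mathbb P_N\dot s+I=O_p(n^{-1/2}),\qquad \mathbb P_NQ=O_p(1). \tag{B.2}
$$

*Part (i).* Let $\hat u=\hat\theta(x)-\theta_0$ and $\varepsilon_N=\|\mathbb P_N\dot s+I\|+\|\hat u\|\,\mathbb P_NQ$. Since $\|\hat u\|\le h$, we have $\varepsilon_N=o_p(1)$. Let $\lambda>0$ be the smallest eigenvalue of $I$.

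By (2.1), the function $\tau\mapsto\mathcal L_x(\theta_0+\tau\hat u)$ attains its maximum over $[0,1]$ at $\tau=1$. Its derivative there is nonnegative, so (B.1) yields
$$
0\le\frac1n\hat u^\top\dot{\mathcal L}_x(\theta_0+\hat u)\le\|\hat u\|\big\{\|S_N\|-(\lambda-\varepsilon_N)\|\hat u\|\big\}. \tag{B.3}
$$
Thus $\|\hat u\|\le2\|S_N\|/\lambda$ whenever $\varepsilon_N\le\lambda/2$. By (B.2), $\hat u=O_p(n^{-1/2})$, which is (i).

*Existence.* Since $n^{-1/2}=h^2/c=o(h)$, we have $\|\hat u\|<h$ with probability tending to one. On that event $\hat\theta(x)$ is interior to the ball. It is then a local maximizer on $\Omega$, and $\dot{\mathcal L}_x\{\hat\theta(x)\}=0$.

*Part (ii).* On the same event, (B.1) reads $I\hat u=S_N+R_N(\hat u)$. By (i) and (B.2), $R_N(\hat u)=O_p(1/n)$. Hence
$$
\hat\theta(x)-\theta(x)=I^{-1}S_N+O_p(1/n). \tag{B.4}
$$
By (B.2) and Slutsky's lemma,
$$
\sqrt n\,\{\hat\theta(x)-\theta(x)\}\stackrel d\to\mathcal N\big(\tfrac12c\,\nu_{2,1}I^{-1}g(x),\ \nu_{0,2}^3I^{-1}\big).
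$$
Since $c=\sqrt n\,h^2$, this is (ii).

Finally, let $\theta_0+\hat u$ instead be any consistent root of the score. Again $\varepsilon_N=o_p(1)$. With probability tending to one, $\|\hat u\|\le r$ and the middle term of (B.3) is zero. The proofs of (i) and (ii) therefore apply unchanged. ∎

## APPENDIX C. Remarks on the Assumptions

**Remark 1.** *The matrix $I$ is nonsingular if and only if the pairs $(\mu_m(x),\sigma_m(x))$ are distinct.*

We use the tail comparison of Teicher (1963). A vector $v$ satisfies $v^\top Iv=0$ exactly when $v^\top\dot p_{\theta_0}\equiv0$. Let $\alpha_m,\beta_m,\tau_m$ be the entries of $v$ corresponding to $\pi_m,\mu_m,\sigma_m$, and put $\alpha_M=-\sum_{m<M}\alpha_m$. With all parameters evaluated at $x$ and $z_m=(y-\mu_m)/\sigma_m$,
$$
v^\top\dot p_{\theta_0}(y)=\sum_{m=1}^M\Big[\alpha_m+\frac{\pi_m}{\sigma_m}\big\{\beta_mz_m+\tau_m(z_m^2-1)\big\}\Big]\frac{\phi(z_m)}{\sigma_m}.
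$$
Suppose that the pairs are distinct and $v\ne0$. Then some bracket is a nonzero polynomial. Among the terms with a nonzero bracket, take the one with the largest $\sigma_m$, breaking ties by the largest $\mu_m$. It dominates the others as $y\to+\infty$, so the sum is not identically zero. Conversely, if two pairs coincide, moving weight from one component to the other gives a null vector of $I$.

**Remark 2.** *The kernel condition of Zeng and others does not imply $\int\mathcal K^{2+\epsilon}<\infty$ for any $\epsilon>0$.*

Take $\mathcal K$ proportional to a sum of triangular spikes centered at $\pm k$, $k\ge1$, with height $e^k$ and base $e^{-2k}k^{-6}$. This is a continuous symmetric density, and it satisfies their condition with $\delta=1$. However, $\int\mathcal K^{2+\epsilon}$ is a positive multiple of $\sum_ke^{\epsilon k}k^{-6}=\infty$. The usual Lyapunov calculation relies on this integral being finite, whereas Lemma 2 covers such kernels directly.
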